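# An Analysis of Particle Diversity in Regularized Particle Filters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Particle filters are regularized to keep the particles diverse when part of the state receives no noise. We ask how many of the $N$ particles can pass, in total variation, for an exact i.i.d. sample from the optimal predictor. We treat smooth models with $r$ noise-free coordinates, any other coordinates on a torus, and likelihoods bounded above and below. At a fixed time, for multinomial resampling, compactly supported kernels and all small bandwidths, we determine up to constant factors the Hellinger distance between the law of $q$ particles and that of an exact sample. The lower bound requires a nonzero leading bias term, which is automatic for a Gaussian initial density. In the Gaussian case the threshold for $q$ is $\sqrt N$ without regularization. The best vanishing bandwidth raises it to $N^{8/(r+8)}$, up to an explicit logarithmic factor, if $r\le7$, and no vanishing bandwidth raises it if $r\ge8$. On the torus, under mixing and uniform smoothness conditions, the upper bound holds uniformly in time.

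## 1. Introduction

Let $\{X_k,\ k\ge0\}$ be a hidden Markov chain on $E=E'\times\mathbf T^{m-r}$, where $\mathbf T=\mathbf R/\mathbf Z$, $1\le r\le m$, and $E'$ is either $\mathbf R^r$ or $\mathbf T^r$. Write $x=(\theta,u)$. The initial law is $\mu_0(dx)=f(\theta)\,d\theta\,du$, and the transition kernels are

$$Q_k(x,d\theta'\,du')=\delta_{F_k(x)}(d\theta')\ g_k(x,u')\,du'\ .$$

Thus $r$ coordinates receive no fresh noise. When $r=m$, the variable $u$ and the densities $g_k$ are absent. This case includes a differential equation $\dot X=b(X)$ on $\mathbf R^m$ observed at discrete times.

The observations are fixed throughout, and enter through likelihood functions $\Psi_1,\Psi_2,\dots$ Let $p_n$ denote the optimal predictor, that is, the conditional law of $X_n$ given the first $n-1$ observations. We identify absolutely continuous laws with their densities.

**Assumption A**

1. For each $u$, the map $F_k(\cdot,u)$ is a diffeomorphism of $E'$, with inverse $G_k(\cdot,u)$. Both $F_k$ and $G_k$ have bounded continuous derivatives of orders 1 to 3.
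2. The functions $g_k$ and $\Psi_k$ are bounded above and away from zero, and have bounded continuous derivatives of orders 1 and 2.
3. The density $f$ is positive and $C^2$, and $\int(f^*)^4f^{-3}\,d\theta<\infty$, where $f^*(\theta)=\sup\{|D^\alpha f(\theta')|:\ |\alpha|\le2,\ |\theta'-\theta|\le1\}$.
4. The regularization kernel $K$ is a bounded symmetric probability density supported in the unit ball of $\mathbf R^m$.

The third condition holds for Gaussian and Student densities, and for every positive $C^2$ density on $\mathbf T^r$.

We write $\|\cdot\|$ for the total variation norm of a measure or the supremum norm of a function, and $H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. Recall that $H$ is a metric which Markov kernels do not increase, that $H^2$ is jointly convex, and that

$$H^2(\mu,\mu')\le\|\mu-\mu'\|\le2H(\mu,\mu')\ ,\qquad H^2(\mu^{\otimes q},\mu'^{\otimes q})\le q\,H^2(\mu,\mu')\ .$$

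In the filter of Gordon, Salmond and Smith [1], particles with the same parent share their noise-free coordinates. To restore diversity, LeGland, Musso and Oudjane [2] convolve with a kernel of bandwidth $h$, either after or before the correction step. For the second scheme they give a weak error bound of order $N^{-1/2}+h^2$ and a total variation bound of order $(Nh^m)^{-1/2}+h^2$. Neither bound measures what regularization gains, since the first is smallest at $h=0$ and the second does not apply there.

We use a criterion that applies to every $h\ge0$. Let $P_{n,q}$ be the joint law of $q$ of the $N$ predicted particles at time $n$. *How large can $q$ be, if no test is to distinguish $P_{n,q}$ from $p_n^{\otimes q}$?* Define

$$\Lambda_n(t)=\int_E\min(p_n(x),t)\,dx\ ,\qquad\Lambda_n(\infty)=1\ .$$

Under Assumption A, for fixed $n\ge2$, large $N$, small $h\ge0$ and $2\le q\le N$, we prove for both schemes that

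$$H^2(P_{n,q},p_n^{\otimes q})\ \asymp\ \min\Big\{1,\ q\,h^4+\frac{q^2}{N}\,\Lambda_n\Big(\frac1{Nh^r}\Big)\Big\}\ .\tag{1}$$

The lower bound requires that the $h^2$ term of the bias be nonzero. Under that condition, regularization with a vanishing bandwidth improves on $q=o(\sqrt N)$ if and only if $r\le7$. Here $\asymp$ means equality up to constant factors. Constants $c,C>0$ may depend on the model, the observations, $K$ and, except in Section 7, on $n$. They never depend on $N$, $h$ or $q$.

Later analyses of regularized filters and of their densities, such as LeGland and Oudjane [3] and Crisan and Míguez [4], concern the random approximating measure and not the joint law of the particles. That law is the subject of propagation of chaos. For general Feynman–Kac models, total variation bounds of order $q^2/N$ are known, see Del Moral [5] and Del Moral, Doucet and Peters [6]. When the one-step transition densities are bounded above and below, Karjalainen, Lee, Singh and Vihola [7, Theorem 7.1] obtain the order $\sqrt{q/N}$ uniformly in time. Their hypothesis fails for the present model. When it holds, Theorem 7.1 below improves their order to $q/N$.

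The order $q/N$ was found by Lacker [8] for mean field diffusions, and by Han and Niles-Weed [9] for exchangeable sequences observed through noise. The indistinguishability criterion is also that of sample amplification [10]. The exponent $8/(r+8)$ is familiar from goodness-of-fit testing, see Ingster and Suslina [11], whose second moment method and chi-square statistics we adapt.

## 2. Regularized particle methods

Let $K_h*$ denote convolution with the law of $h\varepsilon$, where $\varepsilon$ has density $K$, and let $\psi_k=\Psi_k/\sup\Psi_k$. The two schemes of [2], with exact transitions, correspond to the kernels

$$L_k\phi=\psi_k\ K_h*(Q_{k+1}\phi)\qquad\text{and}\qquad L_k\phi=K_h*(\psi_k\,Q_{k+1}\phi)\ .$$

The first regularizes after the correction and starts from $\eta_1=(K_h*\mu_0)Q_1$. The second regularizes before the correction and starts from $\eta_1=\mu_0Q_1$. In both cases, with $\delta_k=\sup\Psi_k/\inf\Psi_k$,

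$$1/\delta_k\le L_k1\le1\ .\tag{2}$$

Put $\Phi_k(\mu)=\mu L_k/\langle\mu,L_k1\rangle$, and let $\mathcal S^N(\mu)$ be the empirical distribution of $N$ independent draws from $\mu$. Starting from $\nu_1=\eta_1$, define

$$\nu_{k+1}=\Phi_k(\mathcal S^N(\nu_k))\ ,\qquad\eta_{k+1}=\Phi_k(\eta_k)\ .$$

The predicted particles at time $n$ are conditionally i.i.d. with law $\nu_n$, so that

$$P_{n,q}=\mathbf E[\nu_n^{\otimes q}]\ .$$

This formula defines $P_{n,q}$ for $q>N$ as well. The deterministic law $\eta_n$ equals $p_n$ when $h=0$.

We abbreviate

$$\rho=\max(h,N^{-1/r})\ ,\qquad\Lambda=\Lambda_n(1/(Nh^r))\ .$$

The function $\Lambda_n$ is concave and nondecreasing, with $\Lambda_n(0+)=0$. Hence $\Lambda_n(t)\ge\Lambda_n(1)\min(1,t)$, and

$$N\Lambda\ge\Lambda_n(1)\,\rho^{-r}\ .\tag{3}$$

## 3. Rejection sampling with memory

In this section $E$ may be any Polish space, and the $L_k$ any kernels satisfying (2). We run the rejection algorithm of [2], revealing a particle only when it is first proposed. The dependence between successive proposals then comes only from the particles already revealed.

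The first lemma is a known subadditivity property, see Jayram [12]. We include a proof.

**Lemma 3.1** *Let $P,P'$ be two laws for a sequence $(Z_1,Z_2,\dots)$. Let $H_j$ be the Hellinger distance between the two conditional laws of $Z_{j+1}$ given $Z_1,\dots,Z_j$. Then*

$$H^2(P,P')\le10\sum_{j\ge0}\langle P,H_j^2\rangle\ .$$

**Proof:** By martingale convergence it suffices to treat a finite length $J$. Let $P^j,P'^j$ be the laws of the first $j$ terms. For a stopping time $\sigma\le J$, telescoping the Hellinger affinities shows that the squared distance between the laws of the stopped sequences is

$$\sum_j\int_{\{\sigma>j\}}H_j^2\,\sqrt{dP^j\,dP'^j}\ .$$

Let $B$ be the event that $dP'^j>4\,dP^j$ for some $j\le J$. Let $\sigma$ be the first such $j$, with $\sigma=J$ outside $B$. The sum is then at most $2\sum_j\langle P,H_j^2\rangle$.

On $B$, at time $\sigma$, we have $dP+dP'\le5(\sqrt{dP}-\sqrt{dP'})^2$. The contribution of $B$ to $H^2(P,P')$ is at most $P(B)+P'(B)$, hence at most five times its contribution to the stopped squared distance. Outside $B$ the two contributions agree. ■

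For a law $\pi$ and a kernel $L$ with $L1\le1$, define

$$\kappa(\pi,L)=\min\Big\{1,\ \frac1N+\inf_\lambda\int\min\Big(\frac{d(\pi L)}{d\lambda},\frac1N\Big)\,d\lambda\Big\}\ .$$

The infimum is over $\sigma$-finite measures $\lambda$ such that $L(x,\cdot)\le\lambda$ for all $x$, and is infinite if there are none. Extend $L$ to a Markov kernel $M$ by sending the missing mass to an extra point $\partial$, which stands for rejection.

**Lemma 3.2** *Let $Y_1,\dots,Y_d$ be i.i.d. with law $\pi$, where $d\le N$, and let*

$$\alpha=\frac1N\sum_{i=1}^dM(Y_i,\cdot)+\Big(1-\frac dN\Big)\,\pi M\ .\tag{4}$$

*Then $\mathbf E\,H^2(\alpha,\pi M)\le2d\,\kappa(\pi,L)/N$.*

**Proof:** We always have $H^2(\alpha,\pi M)\le\|\alpha-\pi M\|\le2d/N$. Given $\lambda$ as above, $M(x,\cdot)$ has a density $l(x,y)\le1$ with respect to $\lambda+\delta_\partial$. Let $a(y)$ be the density of $\pi M$, and $D(y)=N^{-1}\sum_i(l(Y_i,y)-a(y))$. Then $\mathbf ED^2\le da/N^2$ and $\mathbf E|D|\le2da/N$, so

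$$\mathbf E(\sqrt{a+D}-\sqrt a)^2\le\mathbf E\min(D^2/a,|D|)\le\frac{2d}N\min\Big(a,\frac1N\Big)\ .$$

Integrating with respect to $\lambda+\delta_\partial$ gives the result. ■

**Theorem 3.3** *Under (2), for all $n,N,q\ge1$,*

$$H(P_{n,q},\eta_n^{\otimes q})\le\sqrt{\frac{10\,q(q+1)}N}\ \sum_{k=1}^{n-1}\delta_k\cdots\delta_{n-1}\,\sqrt{\kappa(\eta_k,L_k)}\ .$$

**Proof:** Fix $k$, and write $L=L_k$, $\delta=\delta_k$, $\pi=\eta_k$, $\kappa=\kappa(\pi,L)$. The following procedure reads an input sequence $Y_1,Y_2,\dots$ It starts from $d=0$ and repeats this trial:

(i) Draw $I$ uniformly in $\{1,\dots,N\}$. If $I\le d$, set $x=Y_I$. Otherwise increase $d$ by one and set $x=Y_d$.

(ii) Draw $U$ uniformly in $[0,1]$. If $U\le L1(x)$, output a draw from $L(x,\cdot)/L1(x)$. Otherwise the result of the trial is $\partial$.

Suppose that the input is conditionally i.i.d. with law $\nu$. Step (i) then samples with replacement from an $N$-sample of $\nu$, whose members are numbered in order of first use. The first $q$ outputs therefore have law $\mathbf E[\Phi_k(\mathcal S^N(\nu))^{\otimes q}]$. For $\nu=\nu_k$ this is $P_{k+1,q}$. Call it $P'$ for $\nu=\pi$.

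Let $\tau$ be the trial that gives the $q$-th output, and $T$ the trial at which $U\le1/\delta$ for the $q$-th time. Then $\tau\le T$, and $T$ is independent of the input and of the indices $I$. It is negative binomial, with

$$\mathbf E[T(T+1)]=\delta^2q(q+1)\ .$$

Put $e_k=\sup_{q\ge1}H(P_{k,q},\eta_k^{\otimes q})/\sqrt{q(q+1)}$. Given $T$, the first $q$ outputs are obtained from $Y_1,\dots,Y_T$ by a Markov kernel which is the same for both inputs. By convexity,

$$H^2(P_{k+1,q},P')\le\mathbf E\,H^2(P_{k,T},\pi^{\otimes T})\le e_k^2\,\delta^2q(q+1)\ .\tag{5}$$

Now take the input i.i.d. with law $\pi$, and let $Z_j$ be the result of trial $j$. Given everything revealed in the first $j$ trials, $Z_{j+1}$ has a law $\alpha_j$ of the form (4). Here $d\le j$ depends on the indices only, and $\alpha_j$ is independent of $T$.

Compare $(Z_j)$ with an i.i.d. sequence of law $\pi M$, whose terms other than $\partial$ are i.i.d. with law $\eta_{k+1}$. In both sequences, replace all terms after the $q$-th output by $\partial$. Lemma 3.1, convexity and Lemma 3.2 give

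$$H^2(P',\eta_{k+1}^{\otimes q})\le10\sum_j\mathbf E[1_{\{\tau>j\}}H^2(\alpha_j,\pi M)]\le10\sum_j\mathbf P[T>j]\,\frac{2j\kappa}N\le\frac{10\kappa}N\,\delta^2q(q+1)\ .$$

With (5), this yields $e_{k+1}\le\delta_k(e_k+\sqrt{10\kappa/N})$. Since $e_1=0$, the theorem follows by induction. ■

## 4. Regularization bias

In Sections 4 to 6, Assumption A is in force and $n\ge2$ is fixed.

Replace the successive convolutions by translations through vectors $e_k=(e'_k,e''_k)\in\mathbf R^r\times\mathbf R^{m-r}$. Put $e=(e_0,\dots,e_{n-1})$ and $\mathbf u=(u_0,\dots,u_{n-1})$. The noise-free coordinates of a path ending at $\theta_n=\theta$ are recovered from

$$\theta_{k-1}=G_k(\theta_k,u_{k-1}+e''_{k-1})-e'_{k-1}\ .$$

Write $\theta_0=\Theta(\theta,\mathbf u,e)$. By a change of variables, $\eta_n(x)$ is proportional to $\mathbf E\,\Gamma(x,h\varepsilon)$, where

$$\Gamma(x,e)=\int f(\Theta(\theta,\mathbf u,e))\ W(x,\mathbf u,e)\,d\mathbf u\ .\tag{6}$$

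The $\varepsilon_k$ are independent with density $K$, except that $\varepsilon_0=0$ in the second scheme. The weight $W$ is the product of the factors $|\det D_\theta G_k|$, $g_k$ and $\psi_k$ along the path.

By Assumption A, $W\asymp1$, and $\Theta$ and $W$ have bounded continuous derivatives of orders 1 and 2. The diffeomorphisms $\theta\mapsto\Theta$ are uniformly bi-Lipschitz. Set

$$\bar p(\theta)=\int f(\Theta(\theta,\mathbf u,0))\,d\mathbf u\ ,\qquad p^*(\theta)=\int f^*(\Theta(\theta,\mathbf u,0))\,d\mathbf u\ .$$

Then $p_n\asymp\bar p\le p^*$. Hölder's inequality in $\mathbf u$ and a change of variables give

$$\int(p^*)^4\,\bar p^{-3}\,d\theta<\infty\ .\tag{7}$$

In particular $p^*$ and $(p^*)^2/\bar p$ are integrable.

**Lemma 4.1** *For small $h$ we have $H^2(\eta_n,p_n)\le Ch^4$. As $h\to0$, the function $h^{-2}(\eta_n-p_n)$ has a limit $B_n$ in $L^1$.*

*Moreover, for each $D$ there is $c_D>0$ with the following property when $\rho$ is small. If $\rho\,p^*(\theta)\le c_D\,\bar p(\theta)$, then $\eta_n\asymp p_n\asymp\bar p(\theta)$ on $\{(\theta',u):|\theta'-\theta|\le D\rho\}$.*

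**Proof:** For small $|e|$ we have $|D_e^2\Gamma(x,e)|\le Cp^*(\theta)$. Since $\mathbf E\varepsilon=0$, Taylor's formula shows that $h^{-2}(\mathbf E\Gamma(x,h\varepsilon)-\Gamma(x,0))$ is dominated by $Cp^*$ and converges pointwise to

$$\beta(x)=\tfrac12\,\mathbf E[D_e^2\Gamma(x,0)(\varepsilon,\varepsilon)]\ .$$

After normalization we get $|\eta_n-p_n|\le Ch^2p^*$, and $L^1$ convergence to

$$B_n=\Big(\beta-p_n\int\beta\Big)\Big/\int\Gamma(\cdot,0)\ .\tag{8}$$

Also $H^2(\eta_n,p_n)\le\int(\eta_n-p_n)^2/p_n\le Ch^4$.

If $|\theta'-\theta|\le D\rho$ and $\rho$ is small, then

$$|f(\Theta(\theta',\mathbf u,h\varepsilon))-f(\Theta(\theta,\mathbf u,0))|\le C_D\,\rho\,f^*(\Theta(\theta,\mathbf u,0))\ ,$$

and the same holds with $0$ in place of $h\varepsilon$. Integrating in $\mathbf u$ proves the last assertion with $c_D=1/(2C_D)$. ■

**Lemma 4.2** *If $E'=\mathbf T^r$, then $\Lambda_n(t)\asymp\min(1,t)$. If $E'=\mathbf R^r$ and $f$ is Gaussian, then $B_n\ne0$, and $\Lambda_n(t)\asymp t\,(1+\log(1/t))^{r/2}$ for $0<t\le1$.*

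**Proof:** On the torus $p_n\asymp1$. On $\mathbf R^r$ we have $|\Theta(\theta,\mathbf u,0)|\asymp|\theta|$ for large $|\theta|$, uniformly in $\mathbf u$. For Gaussian $f$ this gives $c\exp(-C|\theta|^2)\le p_n\le C\exp(-c|\theta|^2)$, and hence the estimate of $\Lambda_n$.

At $e=0$,

$$D_e^2[f(\Theta)W](\varepsilon,\varepsilon)=f(\Theta)\,W\,\big[(\nabla\log f(\Theta)\cdot D_e\Theta\,\varepsilon)^2+O(1+|\Theta|)\big]\ .$$

The vector $\varepsilon_{n-1}$ is independent of the others and has nondegenerate covariance, and $D_{e'_{n-1}}\Theta$ has a bounded inverse. So the expectation of the square is at least $c|\nabla\log f(\Theta)|^2$. Thus $\beta/p_n\to\infty$ as $|\theta|\to\infty$, and $B_n\ne0$ by (8). ■

## 5. Block estimates (upper bound)

**Lemma 5.1** *For small $\rho$ and $k<n$, we have $\kappa(\eta_k,L_k)\le C(\Lambda+h^4)$.*

**Proof:** If $h=0$, then $\Lambda=1$ and there is nothing to prove. Otherwise, fix the last $m-r$ components of $\varepsilon$. The map from the first $r$ components to $F_{k+1}(x+h\varepsilon)$ is injective on the unit ball, with Jacobian at least $ch^r$. Since $K$ and $g_{k+1}$ are bounded,

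$$L_k(x,dy)\le C\,h^{-r}\,dy\ .\tag{9}$$

Take this measure as $\lambda$. We have

$$\eta_kL_k\le\eta_{k+1}\le2p_{k+1}+2(\sqrt{\eta_{k+1}}-\sqrt{p_{k+1}})^2\ ,$$

so Lemma 4.1 at time $k+1$ gives

$$\kappa(\eta_k,L_k)\le\frac1N+C\,\Lambda_{k+1}\Big(\frac1{Nh^r}\Big)+Ch^4\ .$$

The first term is at most $C\Lambda$ by (3). For the second, note that $p_{l+1}(\theta,u')\ge c\int p_l(G_{l+1}(\theta,u),u)\,du$. Concavity of $\min(\cdot,t)$ and a change of variables give $\Lambda_{l+1}\ge c\Lambda_l$. Hence $\Lambda_{k+1}\le C\Lambda_n$. ■

**Theorem 5.2** *Under Assumption A, for either scheme, for small $\rho$ and $1\le q\le N$,*

$$H^2(P_{n,q},p_n^{\otimes q})\le C\min\Big\{1,\ qh^4+\frac{q^2}N\Lambda\Big\}\ .$$

**Proof:** Theorem 3.3 and Lemma 5.1 give $H^2(P_{n,q},\eta_n^{\otimes q})\le Cq^2(\Lambda+h^4)/N$. Lemma 4.1 gives $H^2(\eta_n^{\otimes q},p_n^{\otimes q})\le Cqh^4$. Conclude with the triangle inequality, $q\le N$ and $H^2\le2$. ■

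## 6. Block estimates (lower bound)

By the Cauchy–Schwarz inequality, any bounded statistic $U$ satisfies

$$H^2(P,P')\ge\frac{\langle P-P',U\rangle^2}{2\,\langle P+P',U^2\rangle}\ .\tag{10}$$

A linear statistic will detect the bias, and a weighted count of close pairs will detect common parents. Both require moment estimates that keep track of the variance of the test function.

**Lemma 6.1** *For $k\le n$, we have $c\,\eta_k\le\mathbf E\nu_k\le C\eta_k$. If $\phi$ is bounded, $\sigma^2=\langle\eta_k,\phi^2\rangle$ and $\Delta=\langle\nu_k-\eta_k,\phi\rangle$, then*

$$|\mathbf E\Delta|\le\frac{C\|\phi\|}N\ ,\qquad\mathbf E\Delta^2\le\frac{C\sigma^2}N\ ,\qquad\mathbf E\Delta^4\le C\Big(\frac{\sigma^4}{N^2}+\frac{\sigma^2\|\phi\|^2}{N^3}\Big)\ .$$

**Proof:** We use induction, the case $k=1$ being trivial. Let $Z=\langle\mathcal S^N(\nu_k),L_k1\rangle$ and $z=\langle\eta_k,L_k1\rangle$. Both lie in $[1/\delta_k,1]$, so $\mathbf E\nu_{k+1}\asymp(\mathbf E\nu_k)L_k\asymp\eta_{k+1}$.

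At time $k+1$, put $V=L_k(\phi-\langle\eta_{k+1},\phi\rangle)$. Then $\langle\eta_k,V\rangle=0$, $\|V\|\le2\|\phi\|$ and $\langle\eta_k,V^2\rangle\le\sigma^2$. Moreover

$$Z\Delta=\langle\mathcal S^N(\nu_k),V\rangle=\langle\mathcal S^N(\nu_k)-\nu_k,V\rangle+\langle\nu_k-\eta_k,V\rangle\ .\tag{11}$$

The induction hypothesis applies to the last term. Let $v=\langle\nu_k,V^2\rangle$. Given $\nu_k$, the preceding term is centered, with second moment at most $v/N$ and fourth moment at most $3v^2/N^2+4\|V\|^2v/N^3$. By induction, $\mathbf Ev\le C\sigma^2$ and $\mathbf Ev^2\le2\sigma^4+C\sigma^2\|\phi\|^2/N$. This proves the two moment bounds.

In the same way $\mathbf E(Z-z)^2\le C/N$. Finally $z\Delta=Z\Delta-(Z-z)\Delta$, and both terms have expectation $O(\|\phi\|/N)$, by (11) and by the Cauchy–Schwarz inequality respectively. ■

**Lemma 6.2** *Suppose $B_n\ne0$. There is $C_1$ such that, for small $h$ with $Nh^2\ge C_1$ and for $q\le N$,*

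$$H^2(P_{n,q},p_n^{\otimes q})\ge c\min(1,qh^4)\ .$$

**Proof:** Take $\phi=\operatorname{sign}B_n$ and $U=\sum_{i\le q}(\phi(x_i)-\langle p_n,\phi\rangle)$. Under $p_n^{\otimes q}$ it is centered, with second moment at most $q$. By Lemmas 4.1 and 6.1, its mean under $P_{n,q}$ is at least $cqh^2$. Its second moment under $P_{n,q}$ is at most $q+Cq^2(N^{-1}+h^4)\le C(q+q^2h^4)$. Apply (10). ■

**Lemma 6.3** *There is $C_2$ such that, for small $\rho$ with $\Lambda\ge C_2h^4$ and for $2\le q\le N$,*

$$H^2(P_{n,q},\eta_n^{\otimes q})\ge c\min(1,q^2\Lambda/N)\ .$$

**Proof:** Write $\nu=\nu_n$, $\eta=\eta_n$, $\pi=\eta_{n-1}$ and $L=L_{n-1}$.

*Choice of cells.* Tile $E'$ by equal cubes with side between $\rho$ and $2\rho$. A cell is the product of a cube with $\mathbf T^{m-r}$. The projection on $E'$ of the support of $L(x,\cdot)$ has diameter at most $Ch$. Hence there is $D$ such that, for any cell $A$ and any $\theta_A$ in its cube, the set $A^+=\{|\theta-\theta_A|\le D\rho\}$ contains $A$ and carries $L(x,\cdot)$ whenever $L(x,A)>0$.

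Call $A$ good if $\theta_A$ can be chosen with $\rho\,p^*(\theta_A)\le c_D\bar p(\theta_A)$. By (7) and Markov's inequality, the other cells have total $p_n$-mass at most $C\rho^4$. Put

$$a_A=\eta(A)\ ,\qquad w_A=(a_A+1/N)^{-1}\ .$$

For a good cell, Lemma 4.1 gives $\eta(A^+)\le Ca_A$ and

$$\frac{w_Aa_A}N\ge\frac12\min\Big(a_A,\frac1N\Big)\ge c\int_A\min\Big(p_n,\frac1{N\rho^r}\Big)\,dx\ .$$

The sum over good cells is thus at least $c\Lambda-C\rho^4$. If $\rho=h$, the second term is absorbed by taking $C_2$ large. If $\rho>h$, then $\Lambda\ge\Lambda_n(1)$, and it is absorbed by taking $\rho$ small. We can therefore fix a finite family of good cells, over which all sums below run, such that

$$s=\frac1N\sum_Aw_Aa_A\ge c\Lambda\ .$$

By (3), $Ns$ is as large as we wish when $\rho$ is small.

*The statistic and its mean.* Define

$$J(x,y)=\sum_Aw_A(1_A(x)-a_A)(1_A(y)-a_A)\ ,\qquad U=\sum_{i\ne j}J(x_i,x_j)\ .$$

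Let $d_A=\nu(A)-a_A$ and $\Sigma=\sum_Aw_Ad_A^2$. The mean of $U$ is zero under $\eta^{\otimes q}$, and is $q(q-1)\mathbf E\Sigma$ under $P_{n,q}$.

By (2), $\pi\{L(\cdot,A)>0\}\le\delta_{n-1}\,\pi L(A^+)\le Ca_A$. Since $\pi L(A)\ge ca_A$, the Cauchy–Schwarz inequality gives $\langle\pi,L(\cdot,A)^2\rangle\ge ca_A$.

Apply the first identity in (11) with $V_A=L(\cdot,A)-a_AL1$. We have $Z\le1$, and the cross terms in the square have nonnegative expectation because the particles are conditionally i.i.d. Hence

$$\mathbf Ed_A^2\ge\frac1N\,\mathbf E\langle\nu_{n-1},V_A^2\rangle\ge\frac cN\,\langle\pi,V_A^2\rangle\ge\frac cN\Big(\frac12\langle\pi,L(\cdot,A)^2\rangle-a_A^2\Big)\ .$$

As $\sum w_Aa_A^2\le1$, we get $\mathbf E\Sigma\ge cs-C/N$. For small $\rho$ this gives

$$\langle P_{n,q},U\rangle\ge c\,q^2s\ .\tag{12}$$

*The second moment.* Let $J_1(x)=\int J(x,y)\,\nu(dy)$. Sorting pairs of pairs by their number of common indices gives

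$$\langle\nu^{\otimes q},U^2\rangle\le2q^2\langle\nu^{\otimes2},J^2\rangle+4q^3\langle\nu,J_1^2\rangle+q^4\Sigma^2\ .\tag{13}$$

By Lemma 6.1, $\mathbf Ed_A^2\le Ca_A/N$ and $\mathbf Ed_A^4\le Ca_A/(N^2w_A)$. Since $w_A\le N$, these imply $\mathbf E|d_A|^3\le Ca_A/(Nw_A)$.

Because $w_Aa_A\le1$, the function $J$ differs from $\sum w_A1_A(x)1_A(y)$ by at most 2. Thus

$$\mathbf E\langle\nu^{\otimes2},J^2\rangle\le2\sum_Aw_A^2\,\mathbf E\nu(A)^2+8\le CNs\ .$$

Next, $J_1=\sum w_Ad_A1_A-\sum a_Aw_Ad_A$, so

$$\mathbf E\langle\nu,J_1^2\rangle\le2\sum_Aw_A^2\,\mathbf E[d_A^2(\nu(A)+a_A)]\le2\sum_Aw_A^2\,\mathbf E[2a_Ad_A^2+|d_A|^3]\le Cs\ .$$

Finally, $\Sigma$ is the average of $\langle\nu-\eta,\phi\rangle^2$ over all choices of signs in $\phi=\sum\pm\sqrt{w_A}\,1_A$. Each such $\phi$ has $\langle\eta,\phi^2\rangle=Ns$ and $\|\phi\|^2\le N$. Jensen's inequality and Lemma 6.1 give $\mathbf E\Sigma^2\le C(s^2+s/N)\le Cs^2$.

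Since $q\le N$, the expectation of (13) is at most $C(q^2Ns+q^4s^2)$. The same bound holds with $\eta$ in place of $\nu$. By (10) and (12),

$$H^2(P_{n,q},\eta^{\otimes q})\ge\frac{c\,q^4s^2}{q^2Ns+q^4s^2}\ge c\min(1,q^2\Lambda/N)\ .\qquad■$$

**Theorem 6.4** *Suppose that Assumption A holds and that $B_n\ne0$. For either scheme, for small $\rho$ and $2\le q\le N$,*

$$H^2(P_{n,q},p_n^{\otimes q})\ge c\min\Big\{1,\ qh^4+\frac{q^2}N\Lambda\Big\}\ .$$

*Together with Theorem 5.2, this proves (1).*

**Proof:** Put $b=qh^4$ and $v=\min(1,q^2\Lambda/N)$, and let $\epsilon>0$ be a small constant.

If $b<\epsilon v$, then $h^4<\epsilon\Lambda$, so Lemma 6.3 applies. With Lemma 4.1, it gives

$$H(P_{n,q},p_n^{\otimes q})\ge\sqrt{cv}-\sqrt{Cb}\ge\tfrac12\sqrt{cv}\ .$$

If $b\ge\epsilon v$, then $N^2h^4\ge\epsilon\min(N^2/q,\,qN\Lambda)\ge\epsilon N\Lambda$. By (3), Lemma 6.2 applies when $\rho$ is small. Its bound suffices, since $b+v\le(1+1/\epsilon)b$. ■

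Call a sequence $q=q_N\in\{2,\dots,N\}$ *attainable* if $\|P_{n,q}-p_n^{\otimes q}\|\to0$ for some sequence of bandwidths $h_N\to0$.

**Corollary 6.5** *Under the assumptions of Theorem 6.4, the following hold.*

(a) *For $h=0$, convergence holds if and only if $q=o(\sqrt N)$.*

(b) *If $r\ge8$, then $q$ is attainable if and only if $q=o(\sqrt N)$.*

(c) *If $r\le7$, some sequence with $q/\sqrt N\to\infty$ is attainable. In the two cases of Lemma 4.2, $q$ is attainable if and only if $q=o(q^*)$, where*

$$q^*=N^{8/(r+8)}\ \text{ on the torus},\qquad q^*=N^{8/(r+8)}(\log N)^{-2r/(r+8)}\ \text{ for Gaussian }f\ .$$

**Proof:** Part (a) is (1) with $\Lambda=1$. We claim that $q$ is attainable if and only if

$$\Xi(q)=\frac{q^2}N\,\Lambda_n\Big(\frac{q^{r/4}}N\Big)\longrightarrow0\ .$$

By (1), convergence forces $h\le q^{-1/4}$ eventually, and hence $\Xi(q)\to0$. Conversely, take $h=\epsilon q^{-1/4}$ with $\epsilon\to0$ slowly, and use $\Lambda_n(\epsilon^{-r}t)\le\epsilon^{-r}\Lambda_n(t)$.

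If $r\ge8$ and $q\ge c\sqrt N$ along a subsequence, both factors of $\Xi(q)$ stay away from zero. This proves (b). If $r\le7$, then $\Xi(t\sqrt N)\to0$ for each fixed $t$, hence also when $t\to\infty$ slowly.

For $t\ge1$ we have $t^2\le\Xi(tq)/\Xi(q)\le t^{2+r/4}$. Lemma 4.2 gives $\Xi(q^*)\asymp1$, which completes (c). ■

**Remark 6.6** On the torus with $r\le7$, the single choice $h=N^{-2/(r+8)}$ works for every $q=o(q^*)$. The density estimation rule $h=N^{-1/(m+4)}$, given in [2, Remark 7.4] for the total variation error of the approximating measure, forces $q=o(N^{4/(m+4)})$ when $B_n\ne0$. For $m\ge5$, that rule therefore lets fewer particles pass for an exact sample than no regularization at all.

## 7. Block estimates (uniform in time)

The constant in Theorem 3.3 grows exponentially with $n$. Under mixing, that theorem is needed only for the last few steps. We return to a general Polish space, and write $L_{k,l}=L_k\cdots L_{l-1}$ and $\Phi_{k,l}=\Phi_{l-1}\circ\cdots\circ\Phi_k$.

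**Assumption M** There are a probability measure $\lambda$, an integer $j_0\ge1$ and constants $\delta,C_0$ such that, for all $k$ and $x$,

$$1/\delta\le L_k1\le1\ ,\qquad C_0^{-1}\lambda\le L_{k,k+j_0}(x,\cdot)\le C_0\lambda\ .$$

**Theorem 7.1** *Under Assumption M, let $\bar\kappa=\sup_{k,\pi}\kappa(\pi,L_k)$. For all $N,q\ge1$,*

$$\sup_nH^2(P_{n,q},\eta_n^{\otimes q})\le C\,\frac{q^2}N\,\bar\kappa\ ,$$

*where $C$ depends only on $j_0$, $\delta$ and $C_0$. If $j_0=1$, then $\sup_n\|P_{n,q}-\eta_n^{\otimes q}\|\le Cq/N$.*

**Proof:** Theorem 3.3 covers $n\le j_0+1$. Otherwise put $l=n-j_0$ and $\tilde\nu=\Phi_{l,n}(\nu_l)$. Applying Theorem 3.3 conditionally on $\nu_l$, and then convexity, gives

$$H^2(P_{n,q},\mathbf E\tilde\nu^{\otimes q})\le Cq^2\bar\kappa/N\ .$$

Since $\bar\kappa\ge1/N$, it remains to show that $H^2(\mathbf E\tilde\nu^{\otimes q},\eta_n^{\otimes q})\le Cq^2/N^2$.

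We use the standard decomposition and contraction argument of [5, Chapters 4 and 7]:

$$\tilde\nu-\eta_n=\sum_{k=1}^{l-1}\big[\Phi_{k,n}(\mathcal S^N(\nu_k))-\Phi_{k,n}(\nu_k)\big]\ .\tag{14}$$

For $k\le l$, let $\zeta_k=L_{k,n}1$, so that $\sup\zeta_k\le C_0^2\inf\zeta_k$. Write $L_{k,n}(x,dy)=\zeta_k(x)\ell_k(x,y)\lambda(dy)$, where $C_0^{-2}\le\ell_k\le C_0^2$. The function $\ell_k(\cdot,y)$ is obtained from $\ell_l(\cdot,y)$ by applying the Markov kernels $L_i(x,dx')\zeta_{i+1}(x')/\zeta_i(x)$ for $k\le i<l$. Any $j_0$ consecutive such kernels have a product minorized by $C_0^{-2}$ times a probability measure. Hence the oscillation of $\ell_k(\cdot,y)$ is at most $C\gamma^{n-k}$, for some $\gamma<1$.

For any laws $\mu,\mu'$, the density of $\Phi_{k,n}(\mu')-\Phi_{k,n}(\mu)$ at $y$ is

$$\frac X{1+Y}\ ,\qquad X=\langle\mu'-\mu,\hat\zeta\,(\ell_k(\cdot,y)-b)\rangle\ ,\quad Y=\langle\mu'-\mu,\hat\zeta\rangle\ ,\tag{15}$$

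where $\hat\zeta=\zeta_k/\langle\mu,\zeta_k\rangle$ and $b=\langle\mu,\hat\zeta\,\ell_k(\cdot,y)\rangle$. Here $1+Y\ge C_0^{-2}$, and the test function in $X$ is bounded by $C\gamma^{n-k}$.

Take $\mu=\nu_k$ and $\mu'=\mathcal S^N(\nu_k)$. Hoeffding's inequality bounds the $L^i$ norm of (15) by $C\gamma^{n-k}\sqrt{i/N}$, for every $i\ge1$. Its expectation is $-\mathbf E[XY/(1+Y)]=O(\gamma^{n-k}/N)$. Since $\eta_n\ge C_0^{-2}\lambda$, summing in (14) shows that $v=d\tilde\nu/d\eta_n-1$ satisfies

$$|\mathbf Ev(y)|\le C/N\ ,\qquad\mathbf E|v(y)|^i\le(Ci/N)^{i/2}\ .$$

Let $v'$ be an independent copy of $v$. Bounding $H^2$ by the chi-square divergence gives

$$H^2(\mathbf E\tilde\nu^{\otimes q},\eta_n^{\otimes q})\le\mathbf E(1+\langle\eta_n,vv'\rangle)^q-1\le\frac{Cq}{N^2}+\sum_{i\ge2}\binom qi\Big(\frac{Ci}N\Big)^i\ .$$

As $\binom qi\le(3q/i)^i$, this is at most $Cq^2/N^2$ for $q\le cN$. For larger $q$ the required bound is trivial. Finally, if $j_0=1$, then $\bar\kappa\le(1+C_0)/N$. ■

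**Theorem 7.2** *Let $E=\mathbf T^m$. Suppose that Assumption A holds with bounds uniform in $k$, and that $\sup_k\|p_k\|_{C^2}<\infty$. Suppose also that Assumption M holds with Lebesgue measure and the same constants for all small $h\ge0$. Then, for either scheme, for small $h$ and $1\le q\le N$,*

$$\sup_nH^2(P_{n,q},p_n^{\otimes q})\le C\Big[q\,h^4+\frac{q^2}{N(1+Nh^r)}\Big]\ .$$

**Proof:** By (9), $\bar\kappa\le C/(1+Nh^r)$. In view of Theorem 7.1, it suffices to prove that $H(\eta_n,p_n)\le Ch^2$ uniformly in $n$.

The densities $p_k$ are uniformly bounded below, by Assumption M at $h=0$ for $k>j_0$, and by (6) otherwise. Taylor's formula gives $K_h*a=(1+O(h^2))\,a$ for $a=f$, $a=p_k$ and $a=\psi_kp_k$. So the laws $\alpha_1=\eta_1$ and $\alpha_k=\Phi_{k-1}(p_{k-1})$ satisfy $\alpha_k=(1+O(h^2))\,p_k$, uniformly in $k$. By the triangle inequality,

$$H(\eta_n,p_n)\le\sum_{k=1}^nH(\Phi_{k,n}(\alpha_k),\Phi_{k,n}(p_k))\ .$$

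In each of the last $j_0$ terms the two laws have ratio $1+O(h^2)$, so the term is at most $Ch^2$. In every other term the densities are bounded below, and (15) gives the bound $C\gamma^{n-k}h^2$. ■

**Remark 7.3** These hypotheses hold for the position–velocity model on $\mathbf T^{2r}$, with $F_k(\theta,u)=\theta+u$, whenever Assumption A holds uniformly in $k$. Indeed, given the starting point and the regularization noises, the state after two steps is a translate of the pair of successive velocities. Its weighted density is a product of factors $g$ and $\psi$, so it is bounded above, bounded below and bounded in $C^2$. This gives Assumption M with $j_0=2$, and the bound on $\|p_k\|_{C^2}$. For $r\le7$ and $h=N^{-2/(r+8)}$, blocks of $o(N^{8/(r+8)})$ particles therefore pass for an exact sample, uniformly in time.

## References

[1] N. GORDON, D. SALMOND, and A. SMITH, "Novel approach to nonlinear/non-Gaussian Bayesian state estimation," *IEE Proceedings, Part F*, vol. 140, pp. 107–113, 1993.

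[2] F. LE GLAND, C. MUSSO, and N. OUDJANE, "An analysis of regularized interacting particle methods for nonlinear filtering," in *3rd IEEE European Workshop on Computer-Intensive Methods in Control and Signal Processing*, Prague, 1998.

[3] F. LE GLAND and N. OUDJANE, "Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters," *Annals of Applied Probability*, vol. 14, pp. 144–187, 2004.

[4] D. CRISAN and J. MÍGUEZ, "Particle-kernel estimation of the filter density in state-space models," *Bernoulli*, vol. 20, 2014.

[5] P. DEL MORAL, *Feynman–Kac Formulae*. New York: Springer, 2004.

[6] P. DEL MORAL, A. DOUCET, and G. PETERS, "Sharp propagation of chaos estimates for Feynman–Kac particle models," *Theory of Probability and its Applications*, vol. 51, 2007.

[7] J. KARJALAINEN, A. LEE, S. SINGH, and M. VIHOLA, "On the forgetting of particle filters," arXiv:2309.08517.

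[8] D. LACKER, "Hierarchies, entropy, and quantitative propagation of chaos for mean field diffusions," *Probability and Mathematical Physics*, vol. 4, 2023.

[9] Y. HAN and J. NILES-WEED, "Approximate independence of permutation mixtures," arXiv:2408.09341.

[10] B. AXELROD, S. GARG, Y. HAN, V. SHARAN, and G. VALIANT, "On the statistical complexity of sample amplification," arXiv:2201.04315.

[11] Yu. INGSTER and I. SUSLINA, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. New York: Springer, 2003.

[12] T. S. JAYRAM, "Hellinger strikes back: a note on the multi-party information complexity of AND," in *APPROX–RANDOM*, 2009.
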